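# A Short Proof of Universal Discrete Denoising for Channels with Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the recovery of a finite-alphabet signal corrupted by stationary, mixing, additive noise of known distribution. Zhang and Weissman gave a sliding-window denoiser for this problem and showed it to be universal, both for individual sequences and for stationary sources. We give a short, self-contained proof of their theorem. The denoiser minimizes an unbiased estimate of the loss, and the error of this estimate is a linear function of one centered table of counts. The only probabilistic estimate needed is therefore the variance of a count. The stationary case follows by sliding the best coordinate of a block denoiser along the data. The argument also weakens the growth condition on the context length, replacing a factor $M^{12k}$ by $M^{8k}$.

## 1. Introduction.

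Universal denoising of a discrete signal observed through a known memoryless channel was introduced in [6], together with the DUDE algorithm. Zhang and Weissman [8] extended the algorithm and its guarantees to noise with memory. Related work has addressed fast implementations for such noise [2], competition with rules that change over time [4], the choice of the context length [5], neural implementations [3], and unknown channels [1]. We know of no proof of the main theorem of [8] other than the original, which combines a concentration theorem with several results from [6].

In this work we prove that theorem directly, for the same denoiser and under the same hypotheses. Several ingredients are known. The unbiased loss estimate is that of [7], applied here to whole windows rather than single symbols. Moon and Weissman [4, Section 2] describe the memoryless DUDE as a minimizer of such an estimate (see also [3]); their analysis uses a conditional independence that noise with memory lacks. The table of counts and the use of second moments appear in [8]. Our contribution is a shorter route through these ingredients, which needs neither mixing estimates for an auxiliary process nor a formula for the optimal limiting loss.

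Subsection 2-A fixes the setting, and Subsection 2-B expresses the denoiser as a minimizer. Subsection 2-C states the theorem and deduces it from a finite-length bound, which is proved in Appendix A. Subsection 2-D treats non-additive channels. Section 3 compares the two proofs, and Section 4 concludes. No result from the references is used in the proofs.

## 2. The Denoiser and Its Universality.

### 2-A. Problem Setting.

Let $\mathcal A=\{0,\dots,M-1\}$, and let $\oplus,\ominus$ denote componentwise addition and subtraction modulo $M$. The observations are $Z_i=X_i\oplus N_i$. In the *semi-stochastic* setting the clean signal is a fixed sequence $x^n$. In the *stochastic* setting it is a random process independent of the noise $\{N_i\}$.

Fix a loss function $\Lambda:\mathcal A^2\to\mathbb R$ and put $\Lambda_{\max}=\max|\Lambda|$. An $n$-block denoiser is a map $\hat X^n:\mathcal A^n\to\mathcal A^n$, and its loss is

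$$L_{\hat X^n}(x^n,z^n)=\frac1n\sum_{i=1}^n\Lambda\big(x_i,\hat X_i(z^n)\big).$$

We use the mixing coefficients of [8], which compare single words rather than general events:

$$\alpha_t=\sup_{\substack{a\le b\le c\le d\\ c-b\ge t}}\ \max_{w,w'}\ \big|P(N_a^b=w,\,N_c^d=w')-P(N_a^b=w)\,P(N_c^d=w')\big|. \tag{1}$$

The letters $u,v$ denote words in $\mathcal A^{2k+1}$, with coordinates numbered $-k,\dots,k$. The channel matrix on such words is

$$\Pi_k(u,v)=P(N_1^{2k+1}=v\ominus u).$$

**Assumption 1.** *The noise is stationary, $\bar\alpha=\sum_{t\ge1}\alpha_t$ is finite, and every $\Pi_k$ is invertible.*

Write $\|\Pi_k^{-1}\|$ for the largest absolute value of an entry of $\Pi_k^{-1}$, and set

$$\gamma_k=\max_v\sum_u|\Pi_k^{-1}(v,u)|\ \le\ M^{2k+1}\|\Pi_k^{-1}\|. \tag{2}$$

### 2-B. Derivation of the Denoiser.

Let $m=n-2k>0$. From now on, $\sum_i$ runs over $k+1\le i\le n-k$. A *rule* is a map $f:\mathcal A^{2k+1}\to\mathcal A$. The loss of a rule, and the loss of the best rule in hindsight, are

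$$\ell(f)=\frac1m\sum_i\Lambda\big(x_i,f(z_{i-k}^{i+k})\big),\qquad D_k(x^n,z^n)=\min_f\ell(f).$$

To estimate $\ell(f)$ from $z^n$ alone, define

$$\rho_f(u)=\sum_v\Pi_k(u,v)\Lambda(u_0,f(v)),\qquad h_f=\Pi_k^{-1}\rho_f,\qquad \hat\ell(f)=\frac1m\sum_ih_f(z_{i-k}^{i+k}).$$

Since $|\rho_f|\le\Lambda_{\max}$, we have $|h_f|\le\gamma_k\Lambda_{\max}$. If $x_{i-k}^{i+k}=u$, then $Z_{i-k}^{i+k}$ has law $\Pi_k(u,\cdot)$, so

$$Eh_f(Z_{i-k}^{i+k})=(\Pi_kh_f)(u)=\rho_f(u)=E\Lambda\big(x_i,f(Z_{i-k}^{i+k})\big).$$

Hence, for every fixed $x^n$ and $f$,

$$E\hat\ell(f)=E\ell(f). \tag{3}$$

Let $\hat P$ be the empirical distribution of the $m$ windows $z_{i-k}^{i+k}$, written as a column vector. Then

$$\hat\ell(f)=\hat P^T\Pi_k^{-1}\rho_f=\sum_v\sum_u[\hat P^T\Pi_k^{-1}](u)\,\Pi_k(u,v)\,\Lambda(u_0,f(v)).$$

The term indexed by $v$ depends on $f$ only through $f(v)$. Thus $\hat\ell$ is minimized by the rule

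$$\hat f(v)=\arg\min_{b\in\mathcal A}\sum_u[\hat P^T\Pi_k^{-1}](u)\,\Pi_k(u,v)\,\Lambda(u_0,b), \tag{4}$$

where any one minimizer is chosen for each $v$.

Let $\hat X^{n,k}$ output $\hat f(z_{i-k}^{i+k})$ at positions $k+1\le i\le n-k$, and arbitrary symbols at the other $2k$ positions. Grouping the terms of (4) by the value of $u_0$ shows that this is exactly the denoiser of [8, (10)].

### 2-C. Universal Asymptotic Optimality.

The following is [8, Theorem 1], including the uniformity recorded in [8, (16)].

**Theorem 1.** *Under Assumption 1, let $\hat X^n_{\rm univ}=\hat X^{n,k_n}$, where $k_n\to\infty$ and*

$$\frac{k_n}{n}M^{12k_n}\big(\|\Pi_{k_n}^{-1}\|+1\big)^2\longrightarrow0. \tag{5}$$

1. *Semi-stochastic setting: for each $\varepsilon>0$,*
$$\max_{x^n\in\mathcal A^n}P\Big(\big|L_{\hat X^n_{\rm univ}}(x^n,Z^n)-D_{k_n}(x^n,Z^n)\big|>\varepsilon\Big)\longrightarrow0.$$

2. *Stochastic setting: for each stationary source $(X_1,X_2,\dots)$,*
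$$\lim_{n\to\infty}EL_{\hat X^n_{\rm univ}}(X^n,Z^n)=\inf_{r\ge1}d_r,$$
*where $d_r$ is the minimum of $EL_{\hat X^r}(X^r,Z^r)$ over all $r$-block denoisers.*

We prove both statements with (5) replaced by

$$\frac{k_n}{n}M^{4k_n}(1+\gamma_{k_n})^2\longrightarrow0. \tag{6}$$

By (2), condition (5) implies (6), and it still does so when $12$ is replaced by $8$. The next example illustrates the difference and is not needed for the proof.

**Example 1** (State-modulated binary noise [8, Example 2]). Suppose that, given a state process, the $N_i$ are independent Bernoulli variables with parameters at most $\delta<1/2$. Then $\Pi_k$ is an average of tensor products of symmetric $2\times2$ matrices whose eigenvalues are at least $1-2\delta$. Its least eigenvalue is therefore at least $(1-2\delta)^{2k+1}$, and the Cauchy–Schwarz inequality gives $\gamma_k\le(\sqrt2/(1-2\delta))^{2k+1}$. So $k_n=\lfloor c\log_2n\rfloor$ satisfies (6) whenever

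$$0<c<\frac1{6-4\log_2(1-2\delta)}.$$

The same eigenvalue bound, inserted in (5), gives $12$ in place of $6$.

Both parts of Theorem 1 follow from one inequality, proved in Appendix A.

**Theorem 2.** *Under Assumption 1, for all $n>2k$ and $x^n\in\mathcal A^n$,*

$$E\big|L_{\hat X^{n,k}}(x^n,Z^n)-D_k(x^n,Z^n)\big|\le\eta_{n,k},$$

*where*

$$\eta_{n,k}=2\Lambda_{\max}\left[\frac{2k}{n}+(1+\gamma_k)M^{2k+2}\sqrt{\frac{4k+1+2\bar\alpha}{n-2k}}\right].$$

*Proof of Theorem 1 assuming Theorem 2.* Condition (6) gives $k_n/n\to0$, and then $\eta_{n,k_n}\to0$. The first item follows by Markov's inequality.

For the second, fix $r$ and an $r$-block denoiser $\hat X^r$ attaining $d_r$. Its expected loss is an average over $r$ coordinates, so some coordinate $j$ satisfies $E\Lambda(X_j,\hat X_j(Z^r))\le d_r$. For $k\ge r-1$, this coordinate is itself a rule:

$$f(v)=\hat X_j(v_{1-j},\dots,v_{r-j}).$$

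The source and noise are independent and stationary, so $\{(X_i,Z_i)\}$ is stationary. Shifting by $i-j\ge0$ shows that the loss of $f$ at each position $k+1\le i\le n-k$ has mean $E\Lambda(X_j,\hat X_j(Z^r))$. Therefore

$$ED_k(X^n,Z^n)\le E\ell(f)\le d_r. \tag{7}$$

By independence, Theorem 2 applies conditionally on $X^n$. For all large $n$ we have $k_n\ge r-1$, and so

$$\inf_{s\ge1}d_s\le d_n\le EL_{\hat X^n_{\rm univ}}(X^n,Z^n)\le d_r+\eta_{n,k_n}.$$

Let $n\to\infty$, and then take the infimum over $r$. $\square$

### 2-D. General Stationary Channels.

The proof of Theorem 2 uses only two properties of the channel, each required for every fixed input:

1. The window $Z_{i-k}^{i+k}$ has law $\Pi_k(x_{i-k}^{i+k},\cdot)$, for an invertible stochastic matrix $\Pi_k$.
2. When $|i-j|=2k+t$ with $t\ge1$, the indicators of $\{Z_{i-k}^{i+k}=v\}$ and $\{Z_{j-k}^{j+k}=v\}$ have covariance at most $\alpha_t$, where $\{\alpha_t\}$ is a fixed nonnegative summable sequence.

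The stochastic part also uses the joint stationarity of input and output. These properties hold for the non-additive channels of [8, Subsection 2-D], so both theorems hold for those channels with the same proofs.

## 3. Comparison with the Original Proof.

The argument above and in Appendix A removes three parts of the proof in [8].

- **Estimating the joint counts.** The original proof constructs an estimate of the joint counts of clean symbols and noisy windows, and relates its error to the loss through [6, Lemma 1]. It then expands each entry over clean windows and reassembles the pieces with two union bounds. Here the one-line identity (8) expresses the error in the loss estimate, for all rules at once, through the true counts and their means.

- **Mixing of an auxiliary process.** The original proof forms variables $T_i$ involving $\Pi_k^{-1}$, transfers the mixing bound from the noise to $\{T_i\}$, and applies a covariance inequality [8, Fact 1]. These steps need additional care under definition (1), which controls pairs of words rather than unions of words. For example, a process constantly equal to one fair random sign has coefficients $1/4$ and covariances $1$. In our proof the matrix inverse enters only through the deterministic bound on $h_f$. Every covariance between disjoint windows is then literally one of the differences in (1).

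- **Identifying the optimal limiting loss.** For stationary sources, [8] invokes the proof of Theorem 3 of [6], together with Claim 2 and Lemma 4 there. These identify the optimal loss with a limit of Bayes risks, by way of the posterior given the doubly infinite observation sequence. The finite comparison (7) replaces all three, and needs no posterior distributions or martingale convergence.

## 4. Conclusion.

The universality theorem of [8] follows from an unbiased loss estimate, the variance of a count, and a shift of coordinates. The proof covers both settings, accounts for the boundary positions, and allows longer contexts than the original statement. We do not claim that (6) is the best possible condition. For memoryless noise, [6] permits faster growth of the context length.

## Appendix A. Proof of Theorem 2.

Fix $x^n$. For $a\in\mathcal A$ and $v\in\mathcal A^{2k+1}$, define the table of counts and its total deviation from its mean:

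$$q(a,v)=\frac1m\sum_{i:\,x_i=a}\mathbf 1\{Z_{i-k}^{i+k}=v\},\qquad \Delta=\sum_{a,v}|q(a,v)-Eq(a,v)|.$$

*The excess loss is controlled by $\Delta$.* For each fixed rule $f$,

$$\ell(f)-\hat\ell(f)=\sum_{a,v}q(a,v)\big[\Lambda(a,f(v))-h_f(v)\big].$$

By (3) this has mean zero, so subtracting its mean changes nothing:

$$\ell(f)-\hat\ell(f)=\sum_{a,v}\big[q(a,v)-Eq(a,v)\big]\big[\Lambda(a,f(v))-h_f(v)\big]. \tag{8}$$

Thus $|\ell(f)-\hat\ell(f)|\le\Lambda_{\max}(1+\gamma_k)\Delta$ for every rule and every noise realization. In particular, this bound applies to $\hat f$ and to a minimizer $f^*$ of $\ell$. Since $\hat\ell(\hat f)\le\hat\ell(f^*)$, the usual comparison of minimizers gives

$$0\le\ell(\hat f)-D_k\le\big[\ell(\hat f)-\hat\ell(\hat f)\big]+\big[\hat\ell(f^*)-\ell(f^*)\big]\le2\Lambda_{\max}(1+\gamma_k)\Delta.$$

Including the $2k$ boundary positions changes the average loss by at most $4k\Lambda_{\max}/n$. Hence

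$$\big|L_{\hat X^{n,k}}-D_k\big|\le2\Lambda_{\max}\left[\frac{2k}n+(1+\gamma_k)\Delta\right]. \tag{9}$$

*The mean of $\Delta$ is small.* The $i$-th indicator in $q(a,v)$ says that $N_{i-k}^{i+k}$ equals the single fixed word $v\ominus x_{i-k}^{i+k}$. For each $i$, at most $4k+1$ indices $j$ satisfy $|i-j|\le2k$, and each contributes a covariance of at most $1$. For each $t\ge1$, at most two indices satisfy $|i-j|=2k+t$, and by (1) each contributes at most $\alpha_t$. Therefore $\operatorname{Var}q(a,v)\le(4k+1+2\bar\alpha)/m$. The table has $M^{2k+2}$ entries, so

$$E\Delta\le\sum_{a,v}\sqrt{\operatorname{Var}q(a,v)}\le M^{2k+2}\sqrt{\frac{4k+1+2\bar\alpha}{m}}.$$

Taking expectations in (9) completes the proof. $\square$

## References

[1] M. Frey, J. H. Manton, and J. Zhu, *Universal denoising without channel knowledge*, arXiv:2607.28948, 2026.

[2] C. D. Giurcăneanu and B. Yu, *Efficient algorithms for discrete universal denoising for channels with memory*, Proc. IEEE Int. Symp. Inform. Theory, Adelaide, 2005.

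[3] T. Moon, S. Min, B. Lee, and S. Yoon, *Neural universal discrete denoiser*, Advances in Neural Information Processing Systems, 2016. arXiv:1605.07779.

[4] T. Moon and T. Weissman, *Discrete denoising with shifts*, IEEE Trans. Inform. Theory, 55:11(2009). arXiv:0708.2566.

[5] E. Ordentlich, K. Viswanathan, and M. J. Weinberger, *Twice-universal denoising*, IEEE Trans. Inform. Theory, 59:1(2013).

[6] T. Weissman, E. Ordentlich, G. Seroussi, S. Verdú, and M. J. Weinberger, *Universal discrete denoising: Known channel*, IEEE Trans. Inform. Theory, 51:1(2005), pp. 5–28.

[7] T. Weissman, E. Ordentlich, M. J. Weinberger, A. Somekh-Baruch, and N. Merhav, *Universal filtering via prediction*, IEEE Trans. Inform. Theory, 53:4(2007).

[8] R. Zhang and T. Weissman, *Discrete denoising for channels with memory*, Commun. Inf. Syst., 5:2(2005), pp. 257–288.
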